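# TREE COUNTS DETERMINE THE THRESHOLD FOR ESTIMATING THE NUMBER OF COMMUNITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral estimators of the number of communities, $K$, are known to succeed when the signal-to-noise ratio $s$ exceeds a constant. We determine the order of the information-theoretic threshold for this problem. Our setting is the stochastic block model on $N$ nodes, with independent labels, no degree correction, a fixed connectivity pattern, and any baseline degree between $1$ and $N/2$. When $s\to0$, an estimator that avoids overestimation can find $K$ if and only if $Ns^{\nu}\to\infty$. Here $\nu$ is the least integer such that the pattern's densities of trees with at most $\nu$ edges cannot be reproduced with $K-1$ communities. A linear-time procedure attains this threshold. For almost every pattern, $\nu=(1+o(1))\log K/\log\alpha$ as $K\to\infty$, where $\alpha=2.9557\ldots$ is Otter's tree-counting constant. The typical threshold is thus polynomially smaller than the spectral one. Among identifiable patterns, it has constant order exactly for those with a proper equitable partition, which include the equal-degree models. Our lower bounds for finite $\nu$ rest on an asymptotically exact formula for the total variation distance between two block models with polynomially small $s$.

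## 1 INTRODUCTION

The stochastic block model (SBM) is a standard description of networks with community structure, and fitting it begins with choosing the number of communities $K$. *This paper asks how weak the community structure can be before $K$ can no longer be determined by any method.*

The best-known guarantees for sparse networks are spectral. Saade et al. (2014) proposed counting the negative eigenvalues of the Bethe Hessian, and Le & Levina (2022) proved consistency for degrees much larger than $\log N$. Our starting point is *Estimation of number of communities in assortative sparse networks*, cited below as ENC. It treats sub-logarithmic degrees and general assortative connectivity matrices, and gives a sufficient threshold for the smallest eigenvalue of the connectivity matrix. It closes by asking for a lower bound that establishes the threshold. Stephan & Zhu (2025) and Dong & McKenzie (2026) have since reached constant degree. They assume equal expected degrees, and recover $K$ when all $K$ eigenvalues exceed the Kesten–Stigum bound. Abbe et al. (2023) likewise learn the part of the spectrum above that bound. All of these conditions keep the signal-to-noise ratio away from zero.

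Less is known about impossibility. Mossel et al. (2015) and Banks et al. (2016) compare equal-degree models with the Erdős–Rényi graph. Jin et al. (2020) prove a worst-case lower bound over degree-corrected models. The closest work is Cammarata & Ke (2022), who determine when $K=1$ can be tested against $K>1$ and show that unequal degrees lower that threshold. The exponent $\nu=2$ below is theirs. Bangachev & Bresler (2025) identify the best signed subgraph counts for testing several families against an Erdős–Rényi null, and Dan (2026) studies the limits of tree statistics in two-sample testing. Rush et al. (2022) and Skeja et al. (2026) compare two planted models within the class of low-degree tests. *These results do not say when a given model with $K$ communities can be told apart from all models with $K-1$.* The difficulty is that both models may be very far from the Erdős–Rényi graph while being close to each other.

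**Our contribution.** For a fixed connectivity pattern and every baseline degree in $[1,N/2]$, we prove the following.

- The threshold for estimating $K$ is $s\asymp N^{-1/\nu}$ whenever the integer $\nu$ of §2.3 is finite. It is attained in linear time. When $\nu=\infty$ and the pattern is identifiable, the threshold has constant order.
- For almost every pattern, $\nu$ is finite and is asymptotic to $\log_\alpha K$ as $K\to\infty$. No pattern has an asymptotically smaller $\nu$. Its largest finite value is exponential in $K$.
- At polynomially small $s$, the total variation distance between two block models is asymptotically an explicit function of their tree densities.

Several ingredients have precedents. Moment matching governs rates for finite mixtures (Lindsay, 1989; Heinrich & Kahn, 2018; Wu & Yang, 2020). Bickel et al. (2011) fit block models with acyclic subgraph counts, and Bubeck et al. (2016) showed the benefit of centering such counts. The link between tree densities and equitable partitions is due to Dvořák (2010), Dell et al. (2018) and Grebík & Rocha (2022). Our likelihood expansion is in the tradition of high-temperature expansions (Aizenman et al., 1987) and the cavity method.

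Definitions and the problem statement are in §2, the results in §3, the estimator in §4, and examples in §5. We discuss limitations in §6. Full proofs are in the Supplement.

## 2 PRELIMINARIES

### 2.1 NOTATION

The adjacency matrix is $\mathbf A$, and $[N]=\{1,\dots,N\}$. A graph $H$ has $|H|$ edges, $v(H)$ nodes and $\operatorname{aut}(H)$ automorphisms. Sums over trees run over isomorphism classes. We write $\mathrm{TV}$ for total variation distance and $\Phi$ for the standard normal distribution function. By Otter (1948), the number of rooted trees with $n$ nodes is asymptotic to $c\,\alpha^nn^{-3/2}$, with $c>0$ and $\alpha=2.9557\ldots$.

### 2.2 THE STOCHASTIC BLOCK MODEL

A *pattern* with $k$ blocks is a pair $\theta=(\pi,F)$, where $\pi$ is a positive probability vector on $[k]$ and $F$ is a real symmetric $k\times k$ matrix. These pairs form a set $\Theta_k$, and "almost every" refers to Lebesgue measure on it. Put $\|\theta\|=\max_{a,b}|F_{ab}|$. By splitting blocks, a pattern with fewer than $k$ blocks may be regarded as an element of $\Theta_k$.

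Let $d=d_N\in[1,N/2]$, $p=d/N$ and $s=s_N>0$. Under $P_\theta$, the labels $z_1,\dots,z_N$ are independent with law $\pi$. Given the labels, edges appear independently with probabilities $B_{z_iz_j}$, where

$$B_{ab}=p+\sqrt{\frac{s\,p(1-p)}{N}}\;F_{ab}.\tag{2.1}$$

We consider only models with $0\le B_{ab}\le2p$. This holds automatically when $s\|\theta\|^2\le1$.

The parameter $s$ is the signal-to-noise ratio. All eigenvalues of $NB$ but one are $O(\sqrt{sd})$, while the spectral noise level is $\sqrt d$. The Kesten–Stigum bound and the threshold of ENC therefore lie at the scale $s\asymp1$.

### 2.3 TREE DENSITIES

The density of a graph $H$ in $\theta$ is
$$t(H,\theta)=\mathbb E\prod_{uw\in H}F_{x_ux_w},\qquad x_u\ \text{independent with law }\pi.$$

For $K\ge2$, the *tree index* $\nu(\theta)$ of $\theta\in\Theta_K$ is the least $L$ such that no $\theta'\in\Theta_{K-1}$ satisfies $t(T,\theta')=t(T,\theta)$ for all trees with $|T|\le L$. It is infinite if there is no such $L$. Always $\nu\ge2$, since one block can match the edge density.

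A partition of $[K]$ is *equitable* if, for each class $C$, the sum $\sum_{b\in C}\pi_bF_{ab}$ depends only on the class of $a$. It is *proper* if it has fewer than $K$ classes. Equal expected degrees mean that the one-class partition is equitable.

Every model is a limit of models with more communities, so a uniform guarantee on $K$ can only be one-sided (compare Donoho, 1988). We call $K$ *estimable at* $\theta\in\Theta_K$ if, for every $M\ge\|\theta\|$, there is an estimator $\hat K$ with

$$P_\theta(\hat K=K)\to1,\qquad \sup_{k\ge1}\ \sup_{\theta'\in\Theta_k,\ \|\theta'\|\le M}P_{\theta'}(\hat K>k)\to0.\tag{2.2}$$

**Problem Definition**: Given $\theta$, for which sequences $d$ and $s$ is $K$ estimable? How does the answer depend on $K$, and can it be attained efficiently?

## 3 THEORETICAL RESULTS

The first theorem identifies the threshold, and the second evaluates its exponent.

**Theorem 3.1.** *(Main Result) Fix $K\ge2$ and $\theta\in\Theta_K$, put $\nu=\nu(\theta)$, and let $d\in[1,N/2]$ be any sequence.*

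*(a) Suppose that $\nu<\infty$ and $s\to0$. Then $K$ is estimable at $\theta$ if and only if*
$$Ns^{\nu}\to\infty.$$
*In that case Procedures 4.1 and 4.2 achieve (2.2). If $Ns^\nu\to0$, then $\mathrm{TV}(P_\theta,P_{\theta'})\to0$ for some fixed $\theta'\in\Theta_{K-1}$.*

*(b) Suppose that $\nu=\infty$. There is $\theta'\in\Theta_{K-1}$ such that $\mathrm{TV}(P_\theta,P_{\theta'})\to0$ whenever $s\to0$. If the rows of $F$ are distinct, there is a constant $s_0(\theta)$ such that $K$ is estimable whenever $s\ge s_0(\theta)$.*

**Theorem 3.2.** *(Size of the Exponent)*

*(a) There is an absolute constant $C$ such that, for all large $K$,*
$$\log_\alpha K<\nu(\theta)\le\log_\alpha K+C\sqrt{\log K}\,\log\log K.$$
*The lower bound holds for every $\theta\in\Theta_K$, and the upper bound for almost every $\theta\in\Theta_K$.*

*(b) The index is infinite if and only if $\theta$ has a proper equitable partition. Otherwise $\nu\le2^K-2$. If $3$ divides $K$, some pattern has $2^{K/3-1}\le\nu<\infty$.*

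*(c) For almost every pattern, $\nu=2$ when $K=2$, and $\nu=4$ when $K\in\{3,4\}$.*

The lower bound in Theorem 3.1(a) comes from the following formula.

**Theorem 3.3.** *(Distance Formula) Fix $M$ and $L\ge1$. Let $d\in[1,N/2]$ and $Ns^{L+1}\to0$. Let $\theta,\theta'$ be patterns of norm at most $M$, which may depend on $N$ and have any numbers of blocks. Then*
$$\mathrm{TV}(P_\theta,P_{\theta'})=2\Phi(\mathcal D/2)-1+o(1),\qquad \mathcal D^2=N\sum_{\substack{T\ \mathrm{tree}\\1\le|T|\le L}}\frac{s^{|T|}\,\big(t(T,\theta)-t(T,\theta')\big)^2}{\operatorname{aut}(T)}.$$

*Sketch of the Proofs.* The likelihood is the partition function of a spin system whose couplings are the centered edges. By removing a few nodes at a time, we show that its logarithm is within $O(Ns^{(m+1)/2})$ of its Taylor polynomial of degree $m$ (§S.1). This holds even when the data come from a different pattern, so two expansions can be subtracted. Terms containing cycles are negligible, and the remaining sum over trees is asymptotically Gaussian (§S.3). Conversely, a centered count of $T$ estimates $s^{|T|/2}t(T,\theta)$ to within $O(N^{-1/2})$ (§S.2).

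Otter's constant enters because there are about $\alpha^L$ trees with $L$ edges. A quadrature argument matches all their densities with about $\alpha^L$ blocks. A parameter count would suggest that $\alpha^{L/2}$ blocks suffice, since $k$ blocks have about $k^2/2$ parameters. This is false: the trees with many small branches at one node form a symmetric tensor of rank at most $k$, which forces $k\ge\alpha^{L-o(L)}$ (§S.4). ∎

**Corollary 3.4.** *There are numbers $\varepsilon_K\to0$ such that the following holds for each sufficiently large fixed $K$ and all $d\in[1,N/2]$.*

*(a) For almost every $\theta\in\Theta_K$, $K$ is estimable if $s\to0$ and $s\ge N^{-(1-\varepsilon_K)/\log_\alpha K}$.*

*(b) For every $\theta\in\Theta_K$, some $\theta'$ with fewer blocks has $\mathrm{TV}(P_\theta,P_{\theta'})\to0$ whenever $s\le N^{-1/\log_\alpha K}$. If $F$ is positive definite, the competing model can be chosen assortative in the sense of ENC: $B'$ is positive definite and $B'_{aa}>B'_{ab}$ for $a\ne b$.*

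*Remark* (Theorem 3.1). Patterns with a proper equitable partition form a null set, because two of their blocks have equal weighted row sums. Outside this set, a threshold on the smallest eigenvalue at the scale $s\asymp1$ has no matching lower bound.

## 4 EMPIRICAL METHODS

### 4.1 ESTIMATION OF TREE DENSITIES

Assigning each node of a tree to its own group of network nodes makes the counts easy to compute.

---
**Procedure 4.1** TREE-ESTIMATION

**Input:** Adjacency matrix $\mathbf A$; tree size $L$
**Output:** $\hat t_T$ for all trees with $1\le|T|\le L$

1. Take disjoint groups $I_0,\dots,I_{L+1}$ of $n=\lfloor N/(L+2)\rfloor$ nodes.
2. $\hat d\leftarrow N\binom n2^{-1}\#\{\text{edges inside }I_0\}$, or $1$ if there are none.
3. $X_{ij}\leftarrow(N\mathbf A_{ij}-\hat d)/\sqrt{\hat d}$.
4. For each tree $T$, with nodes numbered $1,\dots,v$, set
$$\hat t_T\leftarrow n^{-v}\sum_{i_1\in I_1,\dots,i_v\in I_v}\ \prod_{uw\in T}X_{i_ui_w}.$$
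---

### 4.2 ESTIMATION OF THE NUMBER OF COMMUNITIES

---
**Procedure 4.2** $K$-ESTIMATION

**Input:** $(\hat t_T)$; tolerance $\omega$; radius $\rho\in(0,\infty]$; cap $K_{\max}$
**Output:** $\hat K$

1. Call $k$ feasible if some $\vartheta\in\Theta_k$ with $\|\vartheta\|\le\rho$ satisfies $|t(T,\vartheta)-\hat t_T|\le\omega/\sqrt N$ for all $T$.
2. $\hat K\leftarrow$ the least feasible $k<K_{\max}$, or $K_{\max}$ if there is none.
---

**Proposition 4.1.** *Let $\nu=\nu(\theta)<\infty$, $s\to0$ and $Ns^\nu\to\infty$. Fix $L\ge\nu$, $K_{\max}\ge K$ and $M\ge\|\theta\|$. Let $\omega\to\infty$ with $\omega^2=o(Ns^\nu)$. Then (2.2) holds with $\rho=(4M+2)\sqrt s$. For almost every $\theta$ it also holds with $\rho=\infty$.*

*Remark* (4.1). With $\rho=\infty$ and $\omega=\log N$, the method needs no knowledge of $d$, $s$ or $M$, and loses only a logarithmic factor. For fixed $L$ and $K_{\max}$ it uses $O(N+\#\text{edges})$ arithmetic operations. Indeed, summing from the leaves inward takes one sparse-plus-rank-one matrix–vector product per tree edge. Feasibility is a system of polynomial inequalities whose size does not depend on $N$.

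## 5 EXAMPLES

The following values are exact. They use facts proved in §S.4.

**The first simulation setting of ENC.** Here $\pi$ is uniform and $F$ is a multiple of the identity plus a constant. Expected degrees are equal, so $\nu=\infty$. The threshold has constant order, as ENC's sufficient condition suggests.

**The second simulation setting of ENC.** Take uniform $\pi$ and use its matrix as the pattern:
$$F=\begin{pmatrix}1+\eta&0.5&0.3\\0.5&2+\eta&0.1\\0.3&0.1&0.5+\eta\end{pmatrix}.$$
The row sums are distinct, so $\nu=4$. The threshold is $s\asymp N^{-1/4}$ for every $\eta$, even when $F$ is singular.

**Pure degree effects.** Let $F_{ab}=x_a+x_b$, with distinct $x_a$ of mean zero. Star densities are the moments of $x$, and their Hankel matrix gives $\nu\le2K-2$. The density of any tree $T$ is a polynomial in the first $|T|$ moments, and Gaussian quadrature matches $2K-3$ moments with $K-1$ atoms. Hence $\nu=2K-2$, as for one-dimensional mixtures. By Theorem 3.2(a), a typical pattern has an exponentially smaller index.

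## 6 DISCUSSION

We have answered the threshold question of ENC, up to constants, for each fixed identifiable pattern. Four limitations remain.

- When $\nu=\infty$, we do not locate the constant.
- The competitor at the exact exponent $\nu$ need not be assortative, although the one in Corollary 3.4(b) can be.
- The number $K$ is fixed as $N\to\infty$, and we make no claim about performance at moderate $N$.
- Unknown degree corrections would also change the tree densities, so our results do not cover degree-corrected models.

## SUPPLEMENT

### S.1 EXPANSION OF THE LOG-LIKELIHOOD

Take $M\ge1$, put $\delta=\sqrt s$, and assume $M\delta\le1/2$. In §§S.1–S.3, constants may depend on $M$ and on fixed orders such as $k,m,q,r,L$. They do not depend on $N,d,s$ or the patterns.

For a pair $e=ij$, let
$$J_e=\sqrt{s/N}\;\frac{\mathbf A_e-p}{\sqrt{p(1-p)}},\qquad\text{so that}\quad|J_e|\le\sqrt{s/d}\le\delta.$$
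Let $x_1,\dots,x_N$ be auxiliary independent labels with law $\pi$, and write $F_e=F_{x_ix_j}$. The likelihood ratio of $P_\theta$ with respect to the Erdős–Rényi law $G(N,p)$ is
$$Z_\theta(J)=\mathbb E_x\prod_e(1+J_eF_e).$$
Let $u_k$ be $N/s$ times the $k$-th moment of $J_e$ under $G(N,p)$. Then $u_1=0$, $u_2=1$, $|u_k|\le\delta^{k-2}$ for $k\ge2$, and
$$\mathbb E_\theta[J_{ij}^k\mid z]=\frac sN\,(u_k+u_{k+1}F_{z_iz_j}),\qquad k\ge1.\tag{S.1}$$
Thus, under any pattern of norm at most $M$ and given the labels, the $J_e$ are independent and satisfy
$$|J_e|\le\delta,\qquad|\mathbb EJ_e|\le M\delta^2/N,\qquad\mathbb EJ_e^2\le2\delta^2/N.\tag{S.2}$$
For a function $X(J)$ analytic at $0$, let $\mathsf T_mX$ be its Taylor polynomial of total degree $m$, with $\mathsf T_{-1}X=0$.

**Lemma S.1.** *If the $J_e$ are independent and satisfy (S.2), then for every $\theta$ with $\|\theta\|\le M$ and every $m\ge0$,*
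$$\mathbb E\,|\log Z_\theta-\mathsf T_m\log Z_\theta|\le CN\delta^{m+1}.$$

*Proof.* **Step 1: a multilinear bound.** Let $\mathcal E$ be an ordered set of at most $kN$ pairs. For $R\subseteq\mathcal E$, write $J^R=\prod_{e\in R}J_e$ and $F^R=\prod_{e\in R}F_e$. Suppose that $X_R$ depends only on those $J_e$ with $e\notin\mathcal E$ or $e<\min R$. Then, for $r\ge1$ and $q\ge2$,
$$\Big\|\sum_{|R|=r}J^RX_R\Big\|_q\le C\delta^r\max_R\|X_R\|_q.\tag{S.3}$$

For $r=1$, the means $\mathbb EJ_e$ contribute at most $kM\delta^2\max_e\|X_e\|_q$. The terms $D_e=(J_e-\mathbb EJ_e)X_e$ are martingale differences, so the inequality of Burkholder (1973) gives
$$\Big\|\sum D_e\Big\|_q\le C\Big\|\sum\operatorname{Var}(J_e)X_e^2\Big\|_{q/2}^{1/2}+C\Big(\sum\mathbb E|D_e|^q\Big)^{1/q}.$$
Since $\sum\operatorname{Var}(J_e)\le C\delta^2$ and $\sum\mathbb E|J_e-\mathbb EJ_e|^q\le C\delta^q$, the case $r=1$ follows. For larger $r$, group the terms by $e=\max R$. The coefficient of $J_e$ is a sum of the same kind of degree $r-1$, and involves only pairs before $e$ or outside $\mathcal E$. Induction gives (S.3).

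Fix $x$ and let $W=\prod_{e\in\mathcal E}(1+J_eF_e)$. For any real $q$ and $|y|\le1/2$, we have $(1+y)^q\le1+qy+Cy^2$. Hence
$$\mathbb EW^q\le(1+C\delta^2/N)^{kN}\le C,\tag{S.4}$$
and the same holds for partial products. Grouping subsets of $\mathcal E$ by their $i+1$ largest elements gives
$$W-\sum_{|R|\le i}J^RF^R=\sum_{|R|=i+1}J^RF^R\prod_{e<\min R}(1+J_eF_e).\tag{S.5}$$
By (S.3) and (S.4), this has $L^q$ norm at most $C\delta^{i+1}$, uniformly in $x$.

**Step 2: closure properties.** Say that a family of functions $X(J)$ has *order $m$* if, uniformly over the family,
$$\|X-\mathsf T_iX\|_q\le C\delta^{i+1}\qquad\text{for all }-1\le i\le m\text{ and }q\ge2.$$
The homogeneous Taylor part of degree $i\le m$ then has norm $O(\delta^i)$. By Hölder's inequality, sums and products preserve order $m$.

Suppose in addition that $m\ge0$, $X>0$, $X(0)=1$, and each negative moment of $X$ is bounded. Then $1/X$ and $\log X$ have order $m$. To see this, let $g(y)$ be $1/y$ or $\log y$, and let $g_i$ be its Taylor polynomial at $1$ of degree $i$, where $0\le i\le m$. Then
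$$|g(X)-g_i(X)|\le C|X-1|^{i+1}(1+X^{-i-2}),$$
which is $O(\delta^{i+1})$ in every $L^q$. Moreover, $g_i(X)$ has order $m$ and $\mathsf T_ig_i(X)=\mathsf T_ig(X)$.

**Step 3: removing nodes.** For $U\subseteq[N]$, let $\langle\cdot\rangle_U$ denote expectation over $x$ under $\pi^{\otimes N}$ tilted by $\prod_{e\subseteq U}(1+J_eF_e)$. We claim that, for all $m$ and $k$, the family $\langle f\rangle_U$ has order $m$. Here $U$ is arbitrary, and $f$ is any function of at most $k$ labels with $|f|\le1$.

We induct on $m$, for all $k$ at once. The case $m=-1$ is trivial. Let $f$ depend on the labels in $S$, where $|S|\le k$, and let $\mathcal E$ consist of the pairs in $U$ that meet $S$. Then
$$\langle f\rangle_U=\frac{\langle fW\rangle_{U\setminus S}}{\langle W\rangle_{U\setminus S}}.$$
The measure $\langle\cdot\rangle_{U\setminus S}$ is independent of $(J_e)_{e\in\mathcal E}$, and under it the labels in $S$ are independent with law $\pi$. Jensen's inequality and (S.5) give, for $0\le i\le m$,
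$$\langle fW\rangle_{U\setminus S}=\mathbb E_xf+\sum_{r=1}^i\sum_{|R|=r}J^R\langle fF^R\rangle_{U\setminus S}+O_{L^q}(\delta^{i+1}).$$
The function $fF^R$ is bounded by $M^r$ and involves at most $k+r$ labels. Replace its average by $\mathsf T_{i-r}\langle fF^R\rangle_{U\setminus S}$. By the induction hypothesis and (S.3), this changes the sum over $|R|=r$ by $O(\delta^r\delta^{i-r+1})$ in $L^q$. The resulting polynomial is exactly $\mathsf T_i\langle fW\rangle_{U\setminus S}$.

So the numerator has order $m$, and taking $f=1$ shows that the denominator does too. The denominator has bounded negative moments by Jensen's inequality and (S.4). Step 2 completes the induction.

Finally,
$$\log Z_\theta=\sum_{v=1}^N\log\Big\langle\prod_{j<v}(1+J_{jv}F_{x_jx_v})\Big\rangle_{[v-1]}.$$
Each summand is the logarithm of a denominator of the kind just treated, so it has order $m$. ∎

### S.2 THE TREE STATISTICS

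**Lemma S.2.** *Fix a value $\hat d\ge d/2$, put $G_{ab}=(NB_{ab}-\hat d)/\sqrt{\hat d}$, and suppose that $\max|G_{ab}|\le1$. Then $\hat t_T$ has mean $t(T,(\pi,G))$ and variance at most $C/N$.*

*Proof.* Given the labels, the $X_{ij}$ are independent, with means $G_{z_iz_j}$ and second moments at most $4N+1$. This gives the mean.

Consider two index tuples that agree exactly on a set $S$ of tree nodes. If $S$ is empty, their terms are independent. Otherwise they share at most $|S|-1$ pairs, because $T$ is a tree, so their covariance is $O(N^{|S|-1})$. There are at most $n^{2v-|S|}$ such pairs of tuples. Dividing by $n^{2v}$ proves the bound. ∎

### S.3 PROOF OF THEOREM 3.3

Write $\Delta_T=t(T,\theta)-t(T,\theta')$. By passing to subsequences, assume $\mathcal D\to\sigma\in[0,\infty]$.

If $\sigma=\infty$, then along a further subsequence some fixed tree has $Ns^{|T|}\Delta_T^2\to\infty$. Apply Lemma S.2 with $\hat d=d$. The two means of $\hat t_T$ differ by $(s(1-p))^{|T|/2}\Delta_T$, so Chebyshev's inequality gives $\mathrm{TV}\to1$.

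Now let $\sigma<\infty$. Put $\Lambda=\log(Z_\theta/Z_{\theta'})$ and $m=2L+1$. By Lemma S.1, $\Lambda-\mathsf T_m\Lambda\to0$ in $L^1$ under both laws. Write
$$\mathsf T_m\Lambda=\sum_{\mathbf a}\beta_{\mathbf a}J^{\mathbf a},$$
where $\mathbf a$ runs over nonempty multigraphs on $[N]$ with at most $m$ edges. Let $H$ denote the simple graph underlying $\mathbf a$.

**Coefficients.** Setting $J_e=0$ outside $H$ gives $Z_\theta=\sum_{H'\subseteq H}t(H',\theta)J^{H'}$. This factorizes over the components of $H$, so $\beta_{\mathbf a}=0$ unless $H$ is connected. The coefficient of $J^{\mathbf a}$ in $\log Z_\theta$ is a universal polynomial in the densities of connected subgraphs of $H$. Thus $|\beta_{\mathbf a}|\le C$.

For every tree with $|T|\le m$, the quantity $Ns^{|T|}\Delta_T^2$ is bounded, and it tends to zero if $|T|>L$. Therefore, when $H$ is a tree,
$$|\beta_{\mathbf a}|\le C\max_{T\subseteq H}|\Delta_T|\le C(Ns^{|H|})^{-1/2}.\tag{S.6}$$
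If $\mathbf a$ is a tree $T$ without repeated edges, the universal polynomial is $t(T,\theta)$ plus terms involving only proper subtrees. Hence
$$\sqrt{Ns^{|T|}}\,\beta_T=\sqrt{Ns^{|T|}}\,\Delta_T+O(\delta).\tag{S.7}$$

**Cumulants.** Work under either law, and fix $r\ge2$. The $r$-th cumulant of $\mathsf T_m\Lambda$ is
$$\sum\beta_{\mathbf a_1}\cdots\beta_{\mathbf a_r}\,\kappa(J^{\mathbf a_1},\dots,J^{\mathbf a_r}).$$
Let $U$ be the union of the supports $H_1,\dots,H_r$. The joint cumulant $\kappa$ vanishes unless $U$ is connected, since node-disjoint parts of the network are independent.

Expand $\kappa$ as a sum of products of moments. By (S.1), it is $O((s/N)^{|U|})$. It gains a further factor $O(\delta)$ if some edge has total multiplicity at least three. Indeed, in each product that edge either occurs in a single moment with exponent at least three, or occurs in two moments.

There are boundedly many isomorphism types of tuples, and each has at most $N^{v(U)}$ copies. If $U$ contains a cycle, then $v(U)\le|U|$ and $|U|\ge3$, so the type contributes $O(s^3)$. If $U$ is a tree, apply (S.6) to any two factors $i\ne j$ and bound the others by $C$. The contribution is at most
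$$C\,s^{|U|-(|H_i|+|H_j|)/2}.$$
This is $O(\delta)$ unless every $H_i$ equals $U$. In that case the extra factor $\delta$ applies unless $r=2$ and $\mathbf a_1=\mathbf a_2$ is a tree $T$ without repeated edges.

Such a tree has $(1+o(1))N^{|T|+1}/\operatorname{aut}(T)$ copies, and $\operatorname{Var}(J^T)=(s/N)^{|T|}(1+O(\delta))$. By (S.7), the variance of $\mathsf T_m\Lambda$ tends to $\sigma^2$. All higher cumulants tend to zero.

**Means.** If $H$ is a tree, (S.1) gives
$$|\mathbb E_\theta J^{\mathbf a}-\mathbb E_{\theta'}J^{\mathbf a}|\le C(s/N)^{|H|}\max_{T\subseteq H}|\Delta_T|.$$
Supports with cycles again contribute $O(s^3)$ in total. With (S.6), this shows that $\mathbb E_\theta\Lambda-\mathbb E_{\theta'}\Lambda=O(1)$. Since $\mathbb E_\theta\Lambda\ge0\ge\mathbb E_{\theta'}\Lambda$, both means are bounded.

Along a subsequence, $\Lambda$ therefore converges in law to $\mathcal N(\mu,\sigma^2)$ under $P_\theta$ and to $\mathcal N(\mu',\sigma^2)$ under $P_{\theta'}$. For continuous compactly supported $g$, we have $\mathbb E_\theta g(\Lambda)=\mathbb E_{\theta'}[e^\Lambda g(\Lambda)]$. So the first limit has density $e^y$ with respect to the second, which forces $\mu'=-\sigma^2/2$. Consequently
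$$\mathrm{TV}(P_\theta,P_{\theta'})=\mathbb E_{\theta'}(1-e^\Lambda)_+\to2\Phi(\sigma/2)-1.\qquad∎$$

### S.4 PROOF OF THEOREM 3.2

Equip $\mathbb R^K$ with pointwise multiplication and the inner product of $L^2(\pi)$. The operator $(\mathcal Ff)(a)=\sum_bF_{ab}\pi_bf(b)$ is self-adjoint, and every self-adjoint operator arises in this way.

For a rooted tree $\tau$, let $\phi_\tau(a)$ be its density conditional on the root having label $a$. The one-node tree gives $\mathbf 1$. Gluing roots multiplies these functions, and attaching a new root by one edge applies $\mathcal F$. Let
$$V_j=\operatorname{span}\{\phi_\tau:|\tau|\le j\}.$$
Their union $V$ is the smallest $\mathcal F$-invariant algebra containing $\mathbf 1$. We use two observations.

**(Rank)** *If $V_j=\mathbb R^K$, then $\nu\le2j$.* The inner products $\langle\phi_\tau,\phi_{\tau'}\rangle$ with $|\tau|,|\tau'|\le j$ are densities of trees with at most $2j$ edges. Their matrix has rank $K$, which is impossible with $K-1$ blocks.

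**(Quotient)** *If all functions in $V_j$ are constant on the classes of a proper partition, then $\nu>j$.* Merge each class into one block and average $F$ with respect to $\pi$. The new operator is $\mathsf E\mathcal F\mathsf E$, where $\mathsf E$ averages over classes. By induction on $|\tau|$, it yields the same $\phi_\tau$ for $|\tau|\le j$.

**Lemma S.3.** *Let $L\ge1$, and let $r_L$ be the number of rooted trees with at most $L$ edges. For every pattern, some pattern with at most $r_L$ blocks has the same densities for all trees with at most $L$ edges. If $F$ is positive definite, at most $2r_L$ blocks suffice with $F'$ positive definite and $F'_{aa}>F'_{ab}$ for $a\ne b$.*

*Proof.* The space $V_L$ contains the constants and has dimension at most $r_L$. By Carathéodory's theorem, some probability vector $\pi'$ with support $S\subseteq[K]$, $|S|\le r_L$, gives the same integrals as $\pi$ on $V_L$.

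Put $j=\lfloor(L-1)/2\rfloor$. For $f,g\in V_j$, both $fg$ and $f\,\mathcal Fg$ belong to $V_L$. Thus restriction to $S$ is an isometry from $V_j$ into $L^2(\pi')$, and the map $f|_S\mapsto(\mathcal Ff)|_S$ is well defined and symmetric. Relative to $V_j|_S$ and its orthogonal complement, it extends to a self-adjoint operator
$$\mathcal F'=\begin{pmatrix}X&Y^*\\Y&\lambda I\end{pmatrix},$$
with $\lambda$ arbitrary. By induction, $\phi'_\tau=\phi_\tau|_S$ and $\mathcal F'\phi'_\tau=(\mathcal F\phi_\tau)|_S$ whenever $|\tau|\le j$.

Root a tree $T$ with $|T|\le L$ at a centroid. Deleting the root leaves components $\tau_i$ with at most $\lfloor(L+1)/2\rfloor=j+1$ nodes. Hence
$$\phi'_T=\prod_i\mathcal F'\phi'_{\tau_i}=\phi_T|_S.$$
Since $\phi_T\in V_L$, the two densities agree.

If $F$ is positive definite, so is $X$, and so is $\mathcal F'$ for large $\lambda$. Now split each block into two equal halves, and add $\lambda'\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ within each pair of halves. The added operator annihilates functions that are constant on pairs, so tree densities are unchanged. For large $\lambda'$ the matrix has the required properties. ∎

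The next proof adapts the classical tangent-space argument that secant varieties grow strictly until they fill the ambient space.

**Lemma S.4.** *Let $r>b\ge2$, and let $m$ be the number of rooted trees with exactly $b$ nodes. Suppose that*
$$mb\le K-1\qquad\text{and}\qquad(K-1)m<\binom{m+r-1}{r}.$$
*Then $\nu(\theta)\le rb$ for almost every $\theta\in\Theta_K$.*

*Proof.* Call these trees $\tau_1,\dots,\tau_m$. We first show that their functions $\phi_{\tau_i}$ are linearly independent for a dense set of patterns in $\Theta_{K-1}$ (compare Lovász, 2012).

On $\Theta_b$, each $\phi_{\tau_j}(1)$ is a polynomial in $(\pi,F)$, homogeneous of degree $b-1$ in $\pi$. Number the nodes of $\tau_i$ by $[b]$, with root $1$. The monomial $\pi_2\cdots\pi_b\prod_{uw\in\tau_i}F_{uw}$ occurs in $\phi_{\tau_j}(1)$ exactly when $j=i$. So these $m$ functions on $\Theta_b$ are linearly independent, and there are $m$ patterns at which their matrix of values is invertible.

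Combine those patterns block-diagonally, dividing weights by $m$ and multiplying matrices by $m$. This preserves each $\phi_\tau$ and gives independence with $mb$ blocks. Splitting blocks gives it with $K-1$. A nonzero polynomial minor then gives it on a dense set.

Now define the symmetric tensor
$$\Psi(\theta)=\sum_a\pi_a\,y_a^{\otimes r},\qquad y_a=\big((\mathcal F\phi_{\tau_i})(a)\big)_{i\le m}.$$
Each entry is the density of a tree with $rb$ edges, obtained by joining a central node to the roots of $r$ branches. The center has degree $r$. All other degrees are at most $b<r$.

On $\Theta_{K-1}$, the $\binom{m+r-1}{r}$ distinct entries are polynomials in the $(K-1)m$ coordinates of the vectors $\pi_a^{1/r}y_a$. They are therefore algebraically dependent. Let $Q$ be a nonzero polynomial of least degree, on the space of symmetric tensors, that vanishes on $\Psi(\Theta_{K-1})$. It suffices to show that the polynomial $Q\circ\Psi$ is not identically zero on $\Theta_K$, since $\nu\le rb$ wherever it is nonzero.

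Suppose that it is identically zero. Given $\theta\in\Theta_{K-1}$ and $f\in\mathbb R^{K-1}$, form $\theta_\eta$ with weights $((1-\eta)\pi,\eta)$ and new row $(f,0)$. Differentiating at $\eta=0$ gives
$$DQ(\Psi(\theta))\big[\partial_\eta\Psi(\theta_\eta)|_{\eta=0}\big]=0\qquad\text{for all }f.\tag{S.8}$$
The derivative of $t(T,\theta_\eta)$ is $-v(T)\,t(T,\theta)$ plus one term for each node $u$, in which $u$ alone receives the new label. That term is homogeneous of degree $\deg(u)$ in $f$. Only the center contributes in degree $r$, so the degree-$r$ part of (S.8) reads
$$DQ(\Psi(\theta))[y^{\otimes r}]=0,\qquad y=(\langle f,\phi_{\tau_i}\rangle)_{i\le m}.$$

On the dense set found above, $y$ ranges over all of $\mathbb R^m$. The tensors $y^{\otimes r}$ span the symmetric tensors. By continuity, every partial derivative of $Q$ thus vanishes on $\Psi(\Theta_{K-1})$. Since $Q$ is nonconstant, this contradicts the minimality of its degree. ∎

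**Proof of part (a).** Put $\ell=\log_\alpha K$ and $L=\lfloor\ell\rfloor$. Otter's formula gives $r_L=O(\alpha^LL^{-3/2})$, so $2r_L<K$ for large $K$. Lemma S.3 yields $\nu\ge L+1>\ell$.

For the upper bound, take $b=\lfloor\sqrt\ell\rfloor$. There is an absolute constant $C_1$ such that $\log_\alpha(m/r)\ge b-C_1\log\ell$ for all $r\le\ell$ and large $\ell$. Choose $r=\lceil\ell/b+(C_1+1)\log\ell\rceil$. For large $K$ we have $b<r\le\ell$, $mb\le K-1$, and
$$\log_\alpha\binom{m+r-1}{r}\ge r\log_\alpha(m/r)\ge\ell+(1-o(1))\sqrt\ell\log\ell>\log_\alpha(Km).$$
Lemma S.4 gives $\nu\le rb=\ell+O(\sqrt\ell\log\ell)$ almost everywhere. ∎

**Proof of part (b).** A subalgebra of $\mathbb R^K$ containing $\mathbf 1$ consists of the functions constant on the classes of some partition. It is $\mathcal F$-invariant exactly when the partition is equitable. If a proper equitable partition exists, (Quotient) gives $\nu=\infty$.

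Otherwise $V=\mathbb R^K$. If $V_{2j+1}=V_j$, then $V_j$ is an invariant algebra and hence equals $V$. So the dimensions increase strictly along $j=0,1,3,7,\dots$ until they reach $K$. Thus $V_{2^{K-1}-1}=\mathbb R^K$, and (Rank) gives $\nu\le2^K-2$.

For the example, let $K=3h$, with uniform weights on labels $(i,y)\in[h]\times\{-1,0,1\}$. Let $g_i$ and $w_i$ equal $y$ and $y^2-2/3$, respectively, on level $i$, and vanish elsewhere. Put $w_0=\mathbf 1$ and
$$F=\sum_{i=0}^{h-1}\big(w_ig_{i+1}^{\mathsf T}+g_{i+1}w_i^{\mathsf T}\big).$$
Then $\mathcal F\mathbf 1=g_1$, and $\mathcal Fg_{i+1}$ is a nonzero multiple of $w_i$. For $1\le i<h$, $\mathcal F(g_i^2)$ is a combination of $g_1$ and $g_{i+1}$ with nonzero coefficients. So $V$ contains $g_1,\dots,g_h$ and $w_1,\dots,w_{h-1}$. These separate the labels, and therefore $\nu<\infty$.

For $0\le i<h$, let $\mathcal A_i$ be the algebra of functions constant on each level above $i$. Let $n_i$ be the least $|\tau|$ with $\phi_\tau\notin\mathcal A_i$, so that $n_0\ge1$. The space $\mathcal A_i+\mathbb Rg_{i+1}$ is invariant under $\mathcal F$ and under multiplication by $\mathcal A_i$. A smallest tree whose function leaves this space must therefore be glued from two smaller trees whose functions both lie outside $\mathcal A_i$. Since the space is contained in $\mathcal A_{i+1}$, we get $n_{i+1}\ge2n_i$ for $i\le h-2$.

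Hence all $\phi_\tau$ with $|\tau|<2^{h-1}$ are constant on the last level. By (Quotient), $\nu\ge2^{h-1}$. ∎

**Proof of part (c).** Put $x=\mathcal F\mathbf 1$. Its coordinates are distinct almost everywhere, and we assume this. We have $V_1=\operatorname{span}(\mathbf 1,x)$ and $V_2=\operatorname{span}(\mathbf 1,x,x^2,\mathcal Fx)$. So (Rank) gives $\nu=2$ for $K=2$ and $\nu\le4$ for $K=3$.

For $K=4$, it suffices to find one pattern with $V_2=\mathbb R^4$. Choose a mean-zero $x$ with distinct coordinates and a nonzero $w\perp\mathbf 1,x,x^2$. The operator $\mathcal Ff=xf+\langle x,f\rangle w+\langle w,f\rangle x$ has $\mathcal F\mathbf 1=x$ and $\mathcal Fx=x^2+\langle x,x\rangle w$, as required.

Finally, the densities of trees with at most three edges are the first three moments of $x$ and $\langle x,\mathcal Fx\rangle$. Two-point Gaussian quadrature gives $(\pi',x')$ with the same three moments. On the basis $\mathbf 1,x'$, prescribe a symmetric form by $\mathcal F'\mathbf 1=x'$ and $\langle x',\mathcal F'x'\rangle=\langle x,\mathcal Fx\rangle$. This two-block pattern shows that $\nu\ge4$ for $K\ge3$. ∎

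### S.5 PROOFS OF PROPOSITION 4.1, THEOREM 3.1 AND COROLLARY 3.4

**Proof of Proposition 4.1.** First let the data come from any pattern $(\pi,F)$ of norm at most $M$. Put
$$c=\frac{d-\hat d}{\sqrt{sd(1-p)}},\qquad\gamma=\sqrt{\frac{sd(1-p)}{\hat d}},$$
so that $G_{ab}=\gamma(F_{ab}+c)$. The scaled edge count defining $\hat d$ has mean within $M\sqrt{sd(1-p)}$ of $d$, and variance $O(d/N)$. Since $Ns\to\infty$, with probability tending to one uniformly, the count is positive and
$$|c|\le M+1,\qquad\hat d\ge d/2,\qquad\sqrt s/2\le\gamma\le2\sqrt s.$$
Then $\max|G_{ab}|\le(4M+2)\sqrt s\le1$ for large $N$.

The value $\hat d$ is independent of the network on the other groups. By Lemma S.2, with probability tending to one uniformly, $(\pi,G)$ satisfies all the constraints of Procedure 4.2. This proves the second half of (2.2), for either radius.

Now let the true pattern be $\theta$. On the same event, suppose that some $(\pi',G')$ with fewer than $K$ blocks is feasible. For $|T|\le\nu$,
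$$\big|t(T,(\pi',G'/\gamma))-t(T,(\pi,F+c))\big|\le2\omega N^{-1/2}\gamma^{-|T|}=o(1).$$
Subtracting $c$ from all entries transforms tree densities polynomially:
$$t(T,(\pi,F-c))=\sum_{H\subseteq T}(-c)^{|T|-|H|}\,t(H,(\pi,F)),$$
where $H$ runs over edge subsets and $t(H,\cdot)$ factorizes over components. So the densities of $(\pi',G'/\gamma-c)$ are within $o(1)$ of those of $\theta$ for all $|T|\le\nu$.

When $\rho=(4M+2)\sqrt s$, these patterns have bounded norm. By compactness, after deleting blocks of weight zero, some pattern with fewer than $K$ blocks would match $\theta$ exactly up to $\nu$ edges. This contradicts the definition of $\nu$.

For $\rho=\infty$, let $\mathcal S_j$ be the semialgebraic set of density vectors $(t(T,\theta'))_{|T|\le j}$ with $\theta'\in\Theta_{K-1}$. It suffices to show that the vector of almost every $\theta\in\Theta_K$ avoids $\overline{\mathcal S_j}\setminus\mathcal S_j$ for every $j$. That set has smaller dimension than $\mathcal S_j$, and taking the Zariski closure preserves dimension (Bochnak et al., 1998, §2.8). So some polynomial vanishes on it but not on all of $\mathcal S_j$. By splitting blocks, its pullback to $\Theta_K$ is a nonzero polynomial, which vanishes only on a null set. ∎

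**Proof of Theorem 3.1(a).** Sufficiency is Proposition 4.1. For necessity, choose $\theta'\in\Theta_{K-1}$ that matches $\theta$ on all trees with fewer than $\nu$ edges. Along any subsequence on which $Ns^\nu$ is bounded, Theorem 3.3 applies with $L=\nu$ and gives $\mathcal D^2=O(Ns^\nu)$. The total variation distance therefore stays away from $1$, and tends to $0$ if $Ns^\nu\to0$. On the other hand, (2.2) with $M\ge\max(\|\theta\|,\|\theta'\|)$ would force it to tend to $1$. ∎

**Proof of Theorem 3.1(b).** *Lower bound.* By Theorem 3.2(b), there is a proper equitable partition. Let $\theta'$ be its quotient, and write $F=F'+\tilde F$ with $F'$ lifted to $[K]$. Then $\sum_{b\in C}\pi_b\tilde F_{ab}=0$ for every $a$ and every class $C$.

Reveal the class of each node, which can only increase the distance. Let $\xi_i=(z_i,z_i')$ consist of two labels that are conditionally independent given that class. The $\xi_i$ are independent and identically distributed. The chi-square divergence between the joint laws of the classes and the network satisfies
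$$1+\chi^2=\mathbb E\prod_{i<j}\Big(1+\frac sN\,h(\xi_i,\xi_j)\Big),\qquad h(\xi_i,\xi_j)=\frac{p(1-p)\,\tilde F_{z_iz_j}\tilde F_{z_i'z_j'}}{B'_{z_iz_j}(1-B'_{z_iz_j})}.$$
For small $s$, the kernel $h$ is bounded, and it has mean zero in each argument. Let $n_\xi$ count the indices with $\xi_i=\xi$. Then
$$\sum_{i,j}h(\xi_i,\xi_j)=\sum_{\xi,\xi'}h(\xi,\xi')(n_\xi-\mathbb En_\xi)(n_{\xi'}-\mathbb En_{\xi'}).$$
Using $1+y\le e^y$ and Hoeffding's inequality, we obtain, as $s\to0$,
$$1+\chi^2\le\mathbb E\exp\Big(Cs+\frac{Cs}N\sum_\xi(n_\xi-\mathbb En_\xi)^2\Big)\to1.$$

*Upper bound.* Put $\bar{\mathbf A}_{ij}=B_{z_iz_j}$ and $\|X\|_\square=\max_{S,S'}|\mathbf 1_S^{\mathsf T}X\mathbf 1_{S'}|$. Given the labels, the off-diagonal part of $\mathbf 1_S^{\mathsf T}(\mathbf A-\bar{\mathbf A})\mathbf 1_{S'}$ is a sum of independent centered terms bounded by $2$, with total variance at most $4Nd$. The diagonal part is at most $2d\le N$ in absolute value. Bernstein's inequality and a union bound over the $4^N$ pairs $(S,S')$ give
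$$\|\mathbf A-\bar{\mathbf A}\|_\square\le7N\sqrt d$$
with probability tending to one, uniformly over models.

Let $\hat K$ be the least $k$ such that some matrix, constant on the blocks of a partition of $[N]$ into $k$ parts, lies within $7N\sqrt d$ of $\mathbf A$. On the event above, $\hat K$ does not overestimate.

Suppose that, under $P_\theta$, such a matrix $\hat{\mathbf A}$ exists with $k<K$. With high probability every community has at least $N\min_a\pi_a/2$ nodes. By the pigeonhole principle, two communities $a\ne b$ then contain equally large sets $S_a,S_b$, of size at least $N\min_a\pi_a/(2K)$, that lie in the same part. Choose a community $S'$ whose label $c$ has $F_{ac}\ne F_{bc}$. For some $c_0(\theta)>0$,
$$c_0N\sqrt{sd}\le\big|(\mathbf 1_{S_a}-\mathbf 1_{S_b})^{\mathsf T}(\bar{\mathbf A}-\hat{\mathbf A})\mathbf 1_{S'}\big|\le28N\sqrt d.$$
This is impossible once $s$ exceeds a constant depending on $\theta$. ∎

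**Proof of Corollary 3.4.** By Theorem 3.2(a), almost every pattern has $\nu\le(1+\varepsilon_K)\log_\alpha K$, with $0<\varepsilon_K\to0$. Under the hypothesis of (a), $Ns^\nu\ge N^{\varepsilon_K^2}\to\infty$, so Theorem 3.1(a) applies.

For (b), take $L=\lfloor\log_\alpha K\rfloor$ and the pattern given by Lemma S.3, which has at most $2r_L<K$ blocks. Then $Ns^{L+1}\to0$ and $\mathcal D=0$, so Theorem 3.3 gives $\mathrm{TV}\to0$. The assortativity properties of $F'$ pass to $B'$ by (2.1). ∎
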